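# Strong Convergence with Degenerate $W$-Mapping Weights in Hilbert Spaces: A Two-out-of-Three Theorem

Claude

*Autonomous unpublished manuscript*

We study how close to $0$ and $1$ the weights of the $W$-mappings may come in the hybrid algorithm of Gao and Guo (2008), taken without its variational inequality step. We give an explicit condition on the weights which is necessary for strong convergence for all nonexpansive families. It is also sufficient whenever two of the following three properties hold: the family is finite, the space is finite dimensional, and the inner weights stay away from $1$. Counterexamples with slowly varying weights show that none of the three properties is enough alone. One of them uses three mappings on $\ell^2$, the least possible number when no equilibrium resolvent is present.

## 1. Introduction and preliminaries

Throughout, $H\ne\{0\}$ is a real Hilbert space, $I$ is the identity, and $\rightharpoonup$ denotes weak convergence. We use the following terms.

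(1) $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Its fixed-point set is $\operatorname{Fix}(T)$.

(2) $R:H\to H$ is *firmly nonexpansive* if $\|Rx-Ry\|^2\le\langle Rx-Ry,x-y\rangle$ for all $x,y$. Metric projections and the usual resolvents of equilibrium problems [2] are examples.

(3) A bounded self-adjoint operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

All mappings are defined on $H$. A nonexpansive self-mapping $T$ of a closed convex set $C$ can be replaced by $TP_C$, which has the same fixed points.

Let $\{T_i\}_{i=1}^N$ be nonexpansive, where $1\le N\le\infty$. A *weight vector* $\lambda=(\lambda_i)$ has entries in $[0,1]$, finitely many of them nonzero. Put $U_i=I$ beyond the last nonzero entry, and

$$U_i=\lambda_iT_iU_{i+1}+(1-\lambda_i)I,\qquad W_\lambda=U_1.\tag{1.1}$$

This is the $W$-mapping of [3, 4]. We number the mappings from the outside, which reverses the order used in [1] and accommodates $N=\infty$. For a sequence of weight vectors $(\lambda_{n,i})_i$, we write $W_n$.

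Marino and Xu [5] studied the iteration $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n$, where $f$ is a contraction. Yao [6] treated finite families by means of $W_n$, and Ceng and Yao [7] combined $W_n$ with the resolvent of a mixed-equilibrium problem. Colao, Marino, and Xu [8] proved a theorem of this kind for weights in a compact subinterval of $(0,1)$ satisfying

$$\lambda_{n+1,i}-\lambda_{n,i}\to0.\tag{1.2}$$

The main scheme of Gao and Guo [1] contains a further step $P_C(I-s_nB)$. If $s_n$ stays in a compact subset of the interior of its permitted range, their estimate (2.11) makes this step a uniform strict contraction, and convergence follows whatever the weights are. The weights matter when that step is absent, as in [1, Corollaries 2.3 and 2.4]. The scheme is then

$$y_n=Rx_n,\qquad x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)W_ny_n,\tag{1.3}$$

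where $R$ is a firmly nonexpansive resolvent or the identity. In [1] the weights range over $(0,1]$, and (1.2) is the only asymptotic requirement on them. This cannot be enough, since it permits $\lambda_{n,1}=2^{-n}$.

Very recently, Sulaver [9] proved strong convergence of a related scheme for countable families without (1.2), provided that each weight eventually stays in a compact subinterval of $(0,1)$. Two scalar examples [9, Proposition 4.7] show that neither bound can simply be deleted. This leaves open how far the weights may degenerate.

To state our answer, put

$$\Lambda_0=1,\quad\Lambda_i=\lambda_1\cdots\lambda_i,\qquad w_1=\lambda_1,\quad w_i=(1-\lambda_i)\Lambda_i\quad(i\ge2).\tag{1.4}$$

We write $\Lambda_{n,i}$ and $w_{n,i}$ for the values at time $n$. The *mass* of a set $\Gamma$ of integers is $\sum_{n\in\Gamma}\alpha_n$. Our condition is the following.

**(W)** For each $i$ and each $\varepsilon>0$, we have $\sum_{n\in\Gamma}w_{n,i}\to\infty$ as $\min\Gamma\to\infty$, where $\Gamma$ runs over the finite intervals of integers of mass at least $\varepsilon$.

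Different indices may receive their weight at different times, so no single $W_n$ need have the correct fixed-point set. Consider also the properties

- **(P1)** $N<\infty$;
- **(P2)** $\dim H<\infty$;
- **(P3)** $\limsup_n\lambda_{n,i}<1$ for each $i\ge2$.

Under the standard assumptions (A1) and (A2) below, Theorem 2.2 shows that (W) is necessary for convergence for all data, and sufficient under any two of (P1)–(P3). Theorem 3.4 shows that it is not sufficient under any one of them, even with (1.2). For regularly behaved weights, such as powers of $n$, none of (P1)–(P3) is needed (Corollary 2.3). We do not characterize all admissible weights in the settings of Theorem 3.4.

Several ideas come from earlier work. The descent inequality behind Lemma 1.3(i), and Lemma 1.3(ii), appear in [9, Theorem 3.1] and its proof. Our finite-dimensional trapping argument follows the pattern of Aharoni and Censor [10]. Passing from one weak cluster point to another is a technique from the study of unrestricted products, used by Dye and Reich [11] and by Borodin and Kopecká [12]. The examples use a weakly null curve as in Hundal [13] (see also [14]), extension of a mapping prescribed along an orbit as in Genel and Lindenstrauss [15], and almost lossless slow rotations as in Kopecká and Paszkiewicz [16].

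**Lemma 1.1** (demiclosedness, see [17]). *If $T$ is nonexpansive, $z_k\rightharpoonup z$, and $z_k-Tz_k\to0$, then $Tz=z$.*

**Lemma 1.2** (Kirszbraun–Valentine, see [17]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

For a weight vector $\lambda$, put

$$h_i(x)=T_iU_{i+1}x-x,\qquad\Delta_\lambda(x)=\sum_iw_i\|h_i(x)\|^2.\tag{1.5}$$

Thus $U_ix=x+\lambda_ih_i(x)$. If $N<\infty$, set $\lambda_{N+1}=0$ and $h_{N+1}=0$.

**Lemma 1.3.** *Let $p$ be a common fixed point of the $T_i$, and let $x\in H$.*

(i) *If $R$ is firmly nonexpansive, $Rp=p$, $0<\beta<1$, and $G=\beta I+(1-\beta)W_\lambda R$, then*
$$\|x-Rx\|^2+\Delta_\lambda(Rx)\le\frac{3}{\beta(1-\beta)}\big(\|x-p\|^2-\|Gx-p\|^2\big).$$

(ii) $\|T_ix-x\|\le\|h_i(x)\|+\lambda_{i+1}\|h_{i+1}(x)\|$.

(iii) *If $\mu$ differs from $\lambda$ only in entry $i$, then $\|W_\lambda x-W_\mu x\|\le2\Lambda_{i-1}|\lambda_i-\mu_i|\,\|x-p\|$.*

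(iv) *If $T_jx=x$ for all $j<i$, then $\|W_\lambda x-x\|\le2\Lambda_i\|x-p\|$.*

*Proof.* Put $y=Rx$ and $\Sigma=\sum_i(1-\lambda_i)\Lambda_i\|h_i(y)\|^2$. Iterating
$$\|U_iy-p\|^2\le\lambda_i\|U_{i+1}y-p\|^2+(1-\lambda_i)\|y-p\|^2-\lambda_i(1-\lambda_i)\|h_i(y)\|^2$$
gives $\|W_\lambda y-p\|^2\le\|y-p\|^2-\Sigma\le\|x-p\|^2-\|x-y\|^2-\Sigma$. Hence
$$\|x-p\|^2-\|Gx-p\|^2\ge\beta(1-\beta)\big(\|x-y\|^2+\Sigma+\|W_\lambda y-x\|^2\big).$$
Since $\Delta_\lambda(y)=\Sigma+\|W_\lambda y-y\|^2$, part (i) follows.

Part (ii) follows from $\|T_ix-T_iU_{i+1}x\|\le\|x-U_{i+1}x\|$. In (iii), $U_ix$ changes by $|\lambda_i-\mu_i|\|h_i(x)\|$, where $\|h_i(x)\|\le2\|x-p\|$, and each outer level $j$ multiplies the change by at most $\lambda_j$. Taking $\mu_i=0$ gives (iv). $\square$

## 2. Weight criterion and strong convergence

We study (1.3) under the following assumptions.

**(A1)** The $T_i$ are nonexpansive, $R$ is firmly nonexpansive, and $F=\operatorname{Fix}(R)\cap\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. The mapping $f$ is a contraction with constant $\kappa\in(0,1)$. The operator $A$ is strongly positive with coefficient $\bar\gamma$, $\|A\|\le1$, and $0<\gamma<\bar\gamma/\kappa$.

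**(A2)** $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\inf\beta_n\le\sup\beta_n<1$, and $\alpha_n+\beta_n\le1$.

Let $q$ be the fixed point of the contraction $P_F(I-A+\gamma f)$. Then $q\in F$ and

$$\langle\gamma f(q)-Aq,p-q\rangle\le0\qquad\forall p\in F.\tag{2.1}$$

When weights equal $0$ or $1$, the set $\operatorname{Fix}(W_\lambda)$ may exceed $\bigcap_i\operatorname{Fix}(T_i)$. The next lemma replaces the usual identity between these sets, and it is uniform on the closed cube of weights.

**Lemma 2.1.** *Let $N<\infty$, let the $T_i$ have a common fixed point $p$, and let $z\in H$. There are $\rho,K>0$ such that*

$$\|W_\lambda z-z\|\le K\Delta_\lambda(x)\qquad\text{whenever }\lambda\in[0,1]^N,\ \|x-z\|\le\rho.\tag{2.2}$$

*Proof.* Otherwise there are $\lambda^k$ and $x^k\to z$ such that $\pi_k=\|W_{\lambda^k}z-z\|>0$ and $\Delta_{\lambda^k}(x^k)=o(\pi_k)$. Pass to a subsequence along which, for each $i$, the ratio $w_i^k/\pi_k$ converges in $[0,\infty]$, and $\lambda_i^k$ is either always at least $1/2$ or always less than $1/2$.

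Call $i$ *active* if this limit is positive. For active $i$ we have $h_i^k(x^k)\to0$. The index $1$ is active, by Lemma 1.3(iv).

Obtain $\mu^k$ from $\lambda^k$ by rounding each inactive entry to $1$ if it is at least $1/2$, and to $0$ otherwise. Make these changes in order of decreasing index. Lemma 1.3(iii) and the inequality $\min\{t,1-t\}\le2t(1-t)$ give
$$\|W_{\mu^k}z-W_{\lambda^k}z\|\le4\|z-p\|\sum_{i\text{ inactive}}w_i^k=o(\pi_k).$$
We reach a contradiction by showing that $W_{\mu^k}z=z$. More generally, we prove by downward induction that $U_i^{\mu^k}z=z$ for every active $i$.

Let $l\le N+1$ be the first index after $i$ that was not rounded to $1$. For $i<j<l$ we have $\Lambda_j^k\ge2^{-N}w_i^k$, so
$$1-\lambda_j^k\le2^Nw_j^k/w_i^k\to0.$$
If $l$ was rounded to $0$, then similarly $\lambda_l^k\le2^Nw_l^k/w_i^k\to0$. If $l$ is active, then $h_l^k(x^k)\to0$ and the induction hypothesis applies. If $l=N+1$, then $U_l=I$. In all three cases,
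$$U_l^{\lambda^k}x^k\to z,\qquad U_l^{\mu^k}z=z.$$
Therefore $h_i^k(x^k)\to T_i\cdots T_{l-1}z-z$, and this limit is zero because $i$ is active. Thus $T_iU_{i+1}^{\mu^k}z=T_i\cdots T_{l-1}z=z$, which gives $U_i^{\mu^k}z=z$. $\square$

**Theorem 2.2.** *Assume (A2), and let any sequence of weight vectors be given.*

(a) *If (W) fails, then on every $H$ there are data satisfying (A1), with $R=A=I$, and a starting point for which (1.3) does not converge to $q$.*

(b) *If (A1) and (W) hold, then $x_n\to q$ and $y_n\to q$ strongly, for every starting point, in each of the following cases:*

- (i) *at least two of (P1), (P2), (P3) hold;*
- (ii) *$N=2$ and $R=I$;*
- (iii) *$w_{n,i}/\alpha_n\to\infty$ for each $i$.*

*Proof.* (a) There are $i$, $\varepsilon$, $K$, and arbitrarily late intervals $\Gamma$ of mass at least $\varepsilon$ with $\sum_\Gamma w_{n,i}\le K$. After shortening them, we may assume that their mass is at most $\varepsilon+1$.

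Fix a unit vector $e$ and take $\gamma=1$, $f\equiv e$, and $x_1=e$. If $i=1$, let $T_1=0$. If $i\ge2$, let $T_i=-I$ and $T_{i-1}x=\|x\|e$. Let all other mappings be $I$. Then $F=\{0\}$.

On the ray through $e$, the mapping $W_n$ is multiplication by $1-\delta_n$. Here $\delta_n=\lambda_{n,1}$ if $i=1$, and $\delta_n=2\Lambda_{n,i-1}\min\{\lambda_{n,i},1-\lambda_{n,i}\}$ otherwise. In both cases $0\le\delta_n\le\min\{1,4w_{n,i}\}$. Thus $x_n=t_ne$, where
$$t_{n+1}=\alpha_n+\theta_nt_n,\qquad\theta_n=\beta_n+(1-\beta_n-\alpha_n)(1-\delta_n).$$
With $\beta_*=\inf\beta_n$, we have $\beta_*\le\theta_n\le1$ and $\log\theta_n\ge-(\alpha_n+\delta_n)/\beta_*$. Consequently,
$$t_{\max\Gamma+1}\ge\varepsilon\exp\big(-(\varepsilon+1+4K)/\beta_*\big),$$
so $x_n\not\to0$.

(b) Put $\tau=\bar\gamma-\gamma\kappa$ and $g=\gamma f(q)-Aq$. Since $\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\bar\gamma$, we have
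$$\|x_{n+1}-q-\alpha_ng\|\le(1-\tau\alpha_n)\|x_n-q\|.$$
Hence $\{x_n\}$ is bounded, and

$$\|x_{n+1}-q\|^2\le(1-\tau\alpha_n)\|x_n-q\|^2+2\alpha_nb_n,\qquad b_n=\langle g,x_{n+1}-q\rangle.\tag{2.3}$$

As $\|y_n-q\|\le\|x_n-q\|$, it suffices to prove that $x_n\to q$. Below, $M$ is a fixed, sufficiently large constant. In particular, $|b_n|\le M$.

The mapping $G_n=\beta_nI+(1-\beta_n)W_nR$ is nonexpansive, and $\|x_{n+1}-G_nx_n\|\le M\alpha_n$. Therefore

$$\|x_{n+1}-v\|\le\|x_n-v\|+\|W_nv-v\|+M\alpha_n\qquad\forall v\in\operatorname{Fix}(R).\tag{2.4}$$

Let $F_0$ be the intersection of $F$ with the closed convex hull of $\{q,x_1,x_2,\dots\}$. It is bounded, closed, convex, and separable. For $p\in F_0$ put $D_n(p)=\|x_n-p\|^2-\|G_nx_n-p\|^2\ge0$. Then

$$\big|\,\|x_{n+1}-p\|^2-\|x_n-p\|^2+D_n(p)\,\big|\le M\alpha_n.\tag{2.5}$$

Choose a dense sequence $\{p_l\}_{l\ge1}$ in $F_0$ and set $D_n=D_n(\sum_l2^{-l}p_l)$. Since $D_n(p)$ is affine in $p$, we have $D_n\ge2^{-l}D_n(p_l)$. By (2.5) and Lemma 1.3(i), for every finite interval $\Gamma$ and every $n$,

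$$\sum_\Gamma D_n\le M+M\sum_\Gamma\alpha_n,\qquad\|x_n-y_n\|^2+\Delta_n(y_n)\le MD_n.\tag{2.6}$$

Suppose that $L=\limsup\|x_n-q\|^2>0$, and put $c=(1-e^{-\tau})L/7$. Take a late $m'$ with $\|x_{m'}-q\|^2$ close to $L$, and an interval $[m,m')$ of mass between $1$ and $2$. By (2.3),
$$\|x_{m'}-q\|^2\le e^{-\tau}\|x_m-q\|^2+2\sum_{m\le n<m'}\alpha_n\max\{b_n,0\}.$$
So, for arbitrarily late choices of $[m,m')$, the last sum is at least $3c$. For these choices,

$$\mathcal E=\{n\in[m,m'):b_n\ge c\}\quad\text{has mass at least }c/M.\tag{2.7}$$

*First, we settle case (iii).* By (2.6) and (2.7), there are arbitrarily large $n$ with $b_n\ge c$ and $D_n\le3M^2\alpha_n/c$. Along these $n$ we have $x_n-y_n\to0$ and $h_{n,i}(y_n)\to0$ for each $i$. Hence $x_{n+1}-y_n\to0$, and $T_iy_n-y_n\to0$ by Lemma 1.3(ii). Every weak cluster point of these $x_{n+1}$ lies in $F$, contrary to (2.1).

*Next, we prepare the other cases.* We claim that there are intervals $\Gamma_k=[t_k,t_k']$, with $t_k\to\infty$, such that

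$$\langle g,x_{t_k}-q\rangle\ge c,\qquad\sum_{\Gamma_k}(\alpha_n+D_n)\to0,\qquad\sum_{\Gamma_k}w_{n,i}\to\infty\quad\text{for each }i.\tag{2.8}$$

Put $\delta=1/(k+3)$. In (2.7), take $m\ge k$ so late that $\alpha_n\le\delta$ for $n\ge m$. By (W), we may also require $\sum_\Gamma w_{n,i}\ge k$ for all indices $i\le k$ and all intervals $\Gamma\subset[m,\infty)$ of mass at least $\delta$.

Cut $[m,\infty)$ into consecutive blocks of mass between $\delta$ and $2\delta$. At least $c/(2M\delta)$ blocks meet $\mathcal E$. These blocks and their successors lie in an interval of mass at most $3$, on which $\sum D_n\le4M$. Therefore some block meeting $\mathcal E$, together with its successor, carries $\sum D_n\le16M^2\delta/c$. Choose $t_k-1\in\mathcal E$ in that block, and let $t_k'$ be the end of the successor. This proves (2.8).

Pass to a subsequence with $x_{t_k}\rightharpoonup z$. By (2.1), $z\notin F$. By (2.6), $x_n-y_n\to0$ uniformly on $\Gamma_k$. Thus every weak limit of points $x_{s_k}$ with $s_k\in\Gamma_k$ lies in $\operatorname{Fix}(R)$. In particular, $T_iz\ne z$ for some $i$.

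We also note that under (P3), Lemma 1.3(ii) gives constants $K_i$ such that, for large $n$ and all $y$,

$$\Lambda_{n,i}\|T_iy-y\|^2\le2\Lambda_{n,i}\|h_{n,i}(y)\|^2+2\Lambda_{n,i+1}\|h_{n,i+1}(y)\|^2\le K_i\Delta_n(y).\tag{2.9}$$

*Assume (P2) together with (P1) or (P3).* There are $i,\rho,K$ such that, for large $n$,

$$w_{n,i}+\|W_nz-z\|\le K\Delta_n(y)\qquad\text{if }\|y-z\|\le\rho.\tag{2.10}$$

Under (P3), take the least $i$ with $T_iz\ne z$, and use (2.9) and Lemma 1.3(iv). Under (P1), take the greatest such $i$. Then $h_{n,i}(z)=T_iz-z$, and $h_{n,i}$ is $2$-Lipschitz. This bounds the first term in (2.10), and Lemma 2.1 bounds the second.

Now $x_{t_k}\to z$ strongly. As long as $\|x_n-z\|\le\rho$, we have $\|y_n-z\|\le\rho$, and so
$$\|x_{n+1}-z\|\le\|x_n-z\|+KMD_n+M\alpha_n.$$
By (2.8), for large $k$ the orbit stays within $\rho$ of $z$ throughout $\Gamma_k$. Then $\sum_{\Gamma_k}w_{n,i}\le KM\sum_{\Gamma_k}D_n\to0$, a contradiction.

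*In the remaining cases $N$ is finite.* Call a sequence $s_k\in\Gamma_k$, defined along a subsequence, *bad with limit $v$* if
$$x_{s_k}\rightharpoonup v\notin F,\qquad\sum_{n=s_k}^{t_k'}w_{n,N}\to\infty.$$
The sequence $t_k$ is bad. We use the following rule.

$(*)$ *Let $s_k$ be bad with limit $v$. Suppose that $\theta_n\ge w_{n,N}$ and $r_n\ge0$ satisfy $\|W_nv-v\|\le K\theta_n$ and $\theta_nr_n\le KD_n$ for some $K$ and all large $n$. Then there is a bad sequence $s_k'\ge s_k$ with $r_{s_k'}\to0$ and $\sum_{s_k\le n<s_k'}\theta_n\to0$.*

To prove it, choose positive $\epsilon_k\to0$ with $\sum_{\Gamma_k}\theta_nr_n\le\epsilon_k^2$. Let $s_k'$ be the first $n\ge s_k$ in $\Gamma_k$ with $r_n\le\epsilon_k$. The sum of $\theta_n$ from $s_k$ until this happens is at most $\epsilon_k$. Thus $s_k'$ exists for large $k$, and $\sum_{n=s_k'}^{t_k'}w_{n,N}\to\infty$. By (2.4),
$$\|x_{s_k'}-v\|\le\|x_{s_k}-v\|+o(1).$$

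Pass to a subsequence with $x_{s_k'}\rightharpoonup v'$, and suppose that $v'\in F$. Then $v'\in F_0$. By (2.5) and (2.8), the oscillation of $\|x_n-p\|$ on $\Gamma_k$ tends to zero for each $p=p_l$, hence for each $p\in F_0$. It follows that
$$\|x_{s_k'}-v\|^2-\|x_{s_k'}-v'\|^2\le\|x_{s_k}-v\|^2-\|x_{s_k}-v'\|^2+o(1).$$
The function $x\mapsto\|x-v\|^2-\|x-v'\|^2$ is affine and continuous. In the limit we get $\|v'-v\|^2\le-\|v-v'\|^2$, so $v=v'\in F$. This is impossible, and $(*)$ is proved.

*Assume (P1) and (P3).* Given a bad sequence with limit $v$, let $i$ be the least index with $T_iv\ne v$. By Lemma 1.3(iv) and (2.9), rule $(*)$ applies with
$$\theta_n=\Lambda_{n,i},\qquad r_n=\sum_{j\le i}\|T_jy_n-y_n\|^2.$$
By Lemma 1.1, the new limit is fixed by $T_1,\dots,T_i$. After at most $N$ applications we obtain a bad sequence whose limit lies in $F$, a contradiction. This completes case (i).

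*Finally, let $N=2$ and $R=I$.* Put $S_0=T_1$, $S_1=T_1T_2$, and $\rho_j(x)=\|S_jx-x\|$. Put also
$$\nu_{n,0}=\lambda_{n,1}(1-\lambda_{n,2}),\qquad\nu_{n,1}=\lambda_{n,1}\lambda_{n,2},$$
so that $w_{n,2}\le\min_j\nu_{n,j}\le2w_{n,2}$. The distances from $T_1U_2x$ to $S_0x$ and $S_1x$ are at most $\lambda_2\|T_2x-x\|$ and $(1-\lambda_2)\|T_2x-x\|$, respectively. Hence

$$\begin{gathered}\nu_{n,0}\rho_0(x)^2+\nu_{n,1}\rho_1(x)^2\le2\Delta_n(x),\\ \|W_nx-x-\lambda_{n,1}(S_jx-x)\|\le\nu_{n,1-j}\|T_2x-x\|.\end{gathered}\tag{2.11}$$

We apply $(*)$ three times. First take $\theta_n=\lambda_{n,1}$ and $r_n=\min_j\rho_j(x_n)^2$. This gives a bad sequence along which $\rho_j\to0$ for one fixed $j$. Its limit is fixed by $S_j$.

By (2.11), we may next take $\theta_n=\nu_{n,1-j}$ and $r_n=\rho_{1-j}(x_n)^2$. The point $x_{n+1}$ differs by $O(\theta_n+\alpha_n)$ from $x_n+t(S_jx_n-x_n)$, where $t=(1-\beta_n)\lambda_{n,1}\in[0,1]$. A step of the latter form does not increase $\rho_j$, and $\rho_j$ is $2$-Lipschitz. So both $\rho_0$ and $\rho_1$ tend to zero along the new bad sequence.

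Its limit $v$ is fixed by $S_0$ and $S_1$, so $\|W_nv-v\|\le2w_{n,2}\|T_2v-v\|$. We may therefore take $\theta_n=w_{n,2}$ and $r_n=\rho_0(x_n)^2+\|T_2x_n-x_n\|^2$. The resulting bad sequence has its limit in $F$, a contradiction. $\square$

**Corollary 2.3.** *Assume (A2), let $N\le\infty$, and suppose that $w_{n,i}/\alpha_n$ has a limit in $[0,\infty]$ for each $i$. Then (1.3) converges strongly to $q$ for all data satisfying (A1) and all starting points if and only if all these limits are infinite.*

*Proof.* A finite limit violates (W). Infinite limits imply both (W) and case (iii). $\square$

For example, let $\alpha_n\asymp n^{-c}$ and $\lambda_{n,i}\asymp n^{-a_i}$, and let $1-\lambda_{n,i}\asymp n^{-b_i}$ for $i\ge2$. With $b_1=0$, the exact condition is $a_1+\dots+a_i+b_i<c$ for every $i$.

**Corollary 2.4.** *Assume (A2), $N<\infty$, and $\lambda_{n,i}\le a<1$. Then (1.3) converges strongly to $q$ for all data satisfying (A1) and all starting points if and only if, for each $\varepsilon>0$,*
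$$\sum_{n\in\Gamma}\lambda_{n,1}\cdots\lambda_{n,N}\to\infty$$
*as $\min\Gamma\to\infty$ over finite intervals of mass at least $\varepsilon$.*

*Proof.* We have $w_{n,i}\ge(1-a)\Lambda_{n,N}$ and $w_{n,N}\le\Lambda_{n,N}$, so this condition is equivalent to (W). Both (P1) and (P3) hold. $\square$

## 3. Counterexamples and sharpness

In this section $R=A=I$, $\gamma=1$, $f\equiv u$, and $T_i0=0$, so (A1) holds. The nonexpansive mapping $V_\lambda=T_1U_2$ does not depend on $\lambda_1$, and (1.3) becomes

$$x_{n+1}=x_n+\alpha_n(u-x_n)+(1-\beta_n-\alpha_n)\lambda_{n,1}(V_nx_n-x_n).\tag{3.1}$$

Let $\Phi_\lambda^t$ be the flow of $\dot x=V_\lambda x-x$. Since $I-V_\lambda$ is monotone, every $C^1$ curve $z$ satisfies

$$\|\Phi^t_\lambda x-z(t)\|\le\|x-z(0)\|+\int_0^t\|\dot z-(V_\lambda z-z)\|\,ds.\tag{3.2}$$

In particular, $\Phi^t_\lambda$ is nonexpansive.

A *program* consists of a number $\varepsilon\in(0,1)$ and a finite list of pairs $(\lambda,t)$ with $\lambda_1=1$ and $t\ge1$. Its mapping $\Psi$ first applies $x\mapsto(1-\varepsilon)x+\varepsilon u$, and then the flows $\Phi_\lambda^t$ in the listed order.

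**Lemma 3.1.** *Consider programs with parameters $\varepsilon_k\to0$ and mappings $\Psi_k$. Suppose that*

(a) *$\|\Psi_kp_k-p_k\|=o(\varepsilon_k)$ for a bounded sequence $\{p_k\}$;*

(b) *for each $i$ there is $c_i>0$ such that every sufficiently late program contains a pair with $w_i\ge c_i$.*

*Then, for any $\alpha_n,\beta_n$ satisfying (A2), there are weights satisfying (W) and*

$$\sup_i|\lambda_{n+1,i}-\lambda_{n,i}|\to0,\qquad\lambda_{n,i}>0\quad\text{for }i\le\min\{N,n+2\},\tag{3.3}$$

*and times $n_k\to\infty$, such that $\|x_{n_k}-p_k\|\to0$ for every starting point. If all entries $\lambda_i$ with $i\ge2$ in the programs are at most $1/2$, then all $\lambda_{n,i}\le1/2$.*

*Proof.* Step $n$ of (3.1) is a contraction with constant $1-\alpha_n$, so all orbits are asymptotic to one another. We may therefore work in a ball centered at $0$ that contains $u$ and all $p_k$. The scheme and the flows preserve this ball.

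A *run* of program $k$ is performed as follows. Keep $\lambda_{n,1}=0$ until the product of the factors $1-\alpha_n$ first falls to $1-\varepsilon_k$ or below. Then treat each pair $(\lambda,t)$ in turn:

1. With $\lambda_{n,1}=0$, move the other weights linearly to their values in $\lambda$, using $k$ steps.
2. Set $\lambda_{n,1}=\eta_k\le1/(k+1)$ until the sum of the numbers $(1-\beta_n-\alpha_n)\eta_k$ reaches $t$.

For late runs, the number of steps after the initial wait is bounded independently of the starting time. A step with $s=(1-\beta_n-\alpha_n)\lambda_{n,1}$ differs from the time-$s$ flow by $O(s^2+\alpha_n)$, uniformly on the ball. By nonexpansiveness, these errors at most add up. We can thus choose $\eta_k$ small, and then $m_k$ large, so that every run begun after time $m_k$ approximates $\Psi_k$ within $\varepsilon_k/k$ and has mass at most $\varepsilon_k-\log(1-\varepsilon_k)$.

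Such a run sends $x$ to a point $x'$ with
$$\|x'-p_k\|\le(1-\varepsilon_k)\|x-p_k\|+\varepsilon_k\chi_k,\qquad\chi_k=\frac1k+\frac{\|\Psi_kp_k-p_k\|}{\varepsilon_k}\to0.$$
Use zero weights up to time $m_1$. For $k=1,2,\dots$, repeat runs of program $k$ until a time $n_k>m_{k+1}$ with $\|x_{n_k}-p_k\|\le2\chi_k$.

The number of complete runs in an interval of mass at least $\varepsilon$ tends to infinity as the interval moves to infinity. Each late run contributes at least $c_i$ to $\sum w_{n,i}$. Hence (W) holds. The first part of (3.3) holds by construction.

Finally, for $i\le n+2$, replace $\lambda_{n,i}$ by $\max\{\lambda_{n,i},\alpha_n/(n+2)^2\}$. By Lemma 1.3(iii), this changes each step by $o(\alpha_n)$, and hence the orbit by $o(1)$. Slow variation is preserved. So is (W), because in the pairs from (b) the entries $\lambda_2,\dots,\lambda_i$ are at least $c_i$ and are eventually unchanged. $\square$

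**Lemma 3.2.** *Let $X_1,X_2,\dots$ be subsets of the ball $\{\|x\|\le2\}$. Let $L_m=\delta_mI-J_m$, where $0<\delta_m\le1$, $J_m^*=-J_m$, and $\|J_m\|\le1$. Suppose that, for each $m$,*

$$\zeta_m:=\inf\{\langle L_mx,x-y\rangle:x\in X_m,\ y\in X_l,\ l>m\}>0.\tag{3.4}$$

*If $\eta_1,\eta_2,\dots>0$ are chosen successively and sufficiently small, then there is a nonexpansive $S:H\to H$ with $S0=0$ and $S=I-\eta_mL_m$ on $X_m$ for all $m$.*

*Proof.* By (3.4), the sets are disjoint. If $\eta_m\le\delta_m$, then
$$\|I-\eta_mL_m\|^2\le1-2\eta_m\delta_m+2\eta_m^2\le1.$$
This handles pairs of points in $X_m\cup\{0\}$. For $x\in X_m$ and $y\in X_l$, with $l>m$ and $\eta_l\le\eta_m$, we have $\|L_mx\|,\|L_ly\|\le3$, and
$$\|Sx-Sy\|^2-\|x-y\|^2\le-2\eta_m\zeta_m+24\eta_l+36\eta_m^2.$$
This is nonpositive if $\eta_m\le\zeta_m/36$ and $\eta_l\le\eta_m\zeta_m/24$. Now apply Lemma 1.2. $\square$

We work in $E=L^2(\mathbb R)\oplus\ell^2$, ordered pointwise, and write $\Pi$ for the projection onto $L^2(\mathbb R)$. A *new vector* is a standard basis vector of $\ell^2$ not used elsewhere. We reserve a separate infinite supply for each construction below.

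For integers $b\ge0$, put $t_b=\sum_{l=1}^b1/l$, $r_b=\exp(2\sum_{l=1}^bl^{-2})$, and
$$a_b(s)=r_b(4/\pi)^{1/4}e^{-2(s-t_b)^2}.$$
Then $\langle a_b,a_c\rangle=r_br_ce^{-(t_b-t_c)^2}$. Consequently, $\{a_b\}$ is bounded, and

$$a_b\ge0,\qquad a_b\rightharpoonup0,\qquad\langle a_{b+1}-a_b,a_c\rangle>0\quad(c\ge b).\tag{3.5}$$

**Lemma 3.3.** *There are a bounded sequence of nonnegative vectors $v_j\in E$ and multiples of three $0=j_0<j_1<\cdots$ such that, with $d_j=v_{j+1}-v_j$,*

(a) *$\langle d_j,v_l\rangle\ge0$ whenever $l\equiv j$ or $l\equiv j+1\pmod3$;*

(b) *$\Pi v_0=a_0$, and $\Pi d_j=(a_{b+1}-a_b)/(j_{b+1}-j_b)$ for $j_b\le j<j_{b+1}$;*

(c) *$v_j-\Pi v_j\to0$.*

*Proof.* At stage $b$ we have nonnegative $v_0,\dots,v_\ell$, where $\ell=j_b$, satisfying (b) and

$$\begin{gathered}\langle d_j,v_l\rangle>0\quad\text{if }j<\ell,\ l\le\ell,\text{ and either }l\equiv j,j+1\text{ or }l=\ell,\\ \langle a_{b+1}-v_\ell,v_\ell\rangle>0,\qquad\|v_\ell-a_b\|\le2^{-b}.\end{gathered}\tag{3.6}$$

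Start with $v_0=a_0$. To pass to stage $b+1$, take new vectors $\phi_0,\phi_1,\phi_2$, with indices read modulo $3$. Add $\eta\phi_l$ to $v_l$ for every $l<\ell$, where $0<\eta\le2^{-b}$ is small enough to preserve (3.6). Put
$$g_r=\tfrac13(a_{b+1}-v_\ell)+K(\phi_r+\phi_{r+1}-2\phi_{r+2}),\qquad r=0,1,2.$$
Fix $K$ so large that $\langle g_r,v_l\rangle>0$ whenever $l<\ell$ and $l\equiv r,r+1$.

By (3.5), (3.6), and (b), every $g_r$ and every $d_j$ with $j<\ell$ has positive inner product with both $v_\ell$ and $a_{b+1}$. The same is therefore true on the segment joining these two points.

Put $s=2K(\phi_0+\phi_1+\phi_2)$. Replace $v_\ell$ by $v_\ell+s/n$, and append $3n$ steps
$$g_0/n,\ g_1/n,\ g_2/n,\ g_0/n,\ \dots.$$
These points are nonnegative and lie within $O(1/n)$ of the segment. The last one is $a_{b+1}+s/n$. Property (b) holds, and for large $n$ so does (3.6) at stage $b+1$. We also take $n$ so large that $\|s\|/n\le2^{-b}$ and the new points are within $2^{-b}$ of the segment.

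This passage changes each existing vector by at most $2^{-b}$, and each appended vector $v$ satisfies $\|v-\Pi v\|\le2^{1-b}$. Thus each $v_j$ converges as the stages proceed, and the limits have the required properties. $\square$

After multiplying all $a_b$ and $v_j$ by one positive constant, we assume that their norms are at most $1/16$.

**Theorem 3.4.** *Let $\alpha_n,\beta_n$ be any sequences satisfying (A2). In each of the following settings there are nonexpansive mappings $T_i$ fixing $0$, a point $u$, and weights satisfying (W) and (3.3), such that (3.1) does not converge strongly to $q$ for any starting point:*

(a) *$H=\mathbb R$ and $N=\infty$;*

(b) *$H=\ell^2$, $N=\infty$, and all $\lambda_{n,i}\le1/2$;*

(c) *$H=\ell^2$ and $N=3$.*

*Proof.* (a) Let $T_1x=|x|$, $T_ix=-x$ for $i\ge2$, and $u=1$. Then $q=0$. For $i\ge2$, let $\lambda^{(i)}$ have entry $1/2$ in place $i$, entry $1$ in the other places up to $i+1$, and zeros afterwards. Then $U_i=I$, $V_{\lambda^{(i)}}x=|x|$, and $w_i=1/4$. Apply Lemma 3.1 with $p_k=1$, $\varepsilon_k=1/(k+1)$, and the pairs $(\lambda^{(i)},1)$ for $2\le i\le k+1$.

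*We next describe a construction common to (b) and (c).* Let $a\in E$ be nonnegative with $0<\|a\|\le1/16$. Put $u=a/\|a\|^2$, and fix $\varepsilon_k\downarrow0$ with $\varepsilon_1<\|a\|^2$. We build one loop for each $k$, usually omitting the index $k$.

A loop is specified by nonnegative *base points* $y_0,\dots,y_m$ of norm at most $1/4$, where $m\ge3$, and numbers $\sigma_0,\dots,\sigma_{m-1}\ge0$, such that

$$y_0=a,\qquad y_{m-1}=0,\qquad y_m=\frac{a-\varepsilon u}{1-\varepsilon},\qquad\sum_j\sigma_j\le9\varepsilon^2.\tag{3.7}$$

Here $y_m$ is a multiple of $a$ with factor in $(0,1)$.

Take new vectors $e_j,e_j'$ for $0\le j<m$, orthogonal to the base points of all loops, and put $e_m=e_0$. Define the unit vectors
$$\xi_j=y_j+\sqrt{1-\|y_j\|^2}\,e_j,\qquad p_k=\xi_m.$$
Since $\langle a,u\rangle=1$, we have $(1-\varepsilon)^2(1-\|y_m\|^2)=1-\|a\|^2+O(\varepsilon^2)$. Hence

$$\|(1-\varepsilon)p_k+\varepsilon u-\xi_0\|=O(\varepsilon^2).\tag{3.8}$$

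Different loops use different vectors $e_0$, so $\{p_k\}$ has no strongly convergent subsequence. By Lemma 3.1, it suffices to find flows that satisfy its condition (b) and carry $\xi_0$ to within $O(\varepsilon^2)$ of $\xi_m$.

Put $\nu_j=(\xi_{j+1}-\xi_j)/\|\xi_{j+1}-\xi_j\|$ and
$$J_jx=\langle x,e_j'\rangle\nu_j-\langle x,\nu_j\rangle e_j',\qquad\delta_j=\sigma_j+\frac{\varepsilon^2}m,\qquad L_j=\delta_jI-J_j.$$
The $j$th *arc* is the following curve, for $0\le\theta\le\pi$:

$$z_j(\theta)=e^{-\delta_j\theta}\Big(\frac{1+\cos\theta}2\xi_j+\frac{1-\cos\theta}2\xi_{j+1}+\frac{\|\xi_{j+1}-\xi_j\|}2\sin\theta\;e_j'\Big).\tag{3.9}$$

It is nonnegative, has norm $e^{-\delta_j\theta}$, and solves $z_j'=-L_jz_j$. It starts at $\xi_j$ and ends within $\pi\delta_j$ of $\xi_{j+1}$. Note that $\sum_j\delta_j\le10\varepsilon^2<10^{-3}$.

Call two arcs *separated* if they involve no common vector $e_l$ or $e_l'$. Let $z$ lie on an arc of loop $k$. Let $\tilde z$ lie on an arc separated both from that arc and from arc $j$ of loop $k$. Suppose that both base points $y$ of the arc of $\tilde z$ satisfy

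$$\langle y_{j+1}-y_j,y\rangle\ge-\sigma_j.\tag{3.10}$$

Then $\langle z,\tilde z\rangle\le1/16$, so $\langle z,z-\tilde z\rangle\ge1/2$. Since $0\le\langle z,e_j'\rangle\le\|\xi_{j+1}-\xi_j\|/2$, we also have
$$\langle J_jz,\tilde z\rangle=\langle z,e_j'\rangle\langle\nu_j,\tilde z\rangle\ge-\sigma_j/2.$$
Therefore

$$\langle L_jz,z-\tilde z\rangle=\delta_j\langle z,z-\tilde z\rangle+\langle J_jz,\tilde z\rangle\ge\frac{\varepsilon^2}{2m}.\tag{3.11}$$

The same proof applies if arcs are multiplied by factors in $[0.9,1]$.

*Proof of (b).* Take $H=E$, which is isometric to $\ell^2$, and $a=a_0$. Choose positive integers $b_1<c_1<b_2<c_2<\cdots$ such that $\langle a_{b_k},a_c\rangle\le\varepsilon_k^2$ for all $c\ge c_k$. In loop $k$, put
$$m=c_k+2,\qquad y_j=a_{\min\{j,b_k\}}\quad(0\le j\le c_k).$$
Let $\sigma_{c_k}=\varepsilon_k^2$, and let the other $\sigma_j$ vanish. Assign *depth* $j+2$ to arc $j\le c_k$, and depth $1$ to the last arc. Write $L_{k,i}$ for the operator of the arc of depth $i$.

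In a later loop, every base point of an arc of depth at least $j+2$ is $0$ or some $a_c$ with $c\ge j$. By (3.5) and the choice of $c_k$, these points satisfy (3.10) for arc $j\le c_k$ of loop $k$. For the arc of depth $1$, every base point satisfies (3.10), because $y_m-y_{m-1}\ge0$.

For $i\le c_k+2$, let $X_{k,i}$ be the closed $\rho_k$-neighborhood of the union of the arcs of loop $k$ having depth at least $i$. Take the numbers $\rho_k>0$ decreasing, with $\rho_k\le\varepsilon_k^2/(100m)$. By (3.11), for each fixed $i$ the sets $X_{k,i}$, ordered by $k$, satisfy (3.4). Lemma 3.2 gives a nonexpansive $T_i$ with
$$T_i0=0,\qquad T_i=I-\eta_{k,i}L_{k,i}\quad\text{on }X_{k,i}.$$
We choose all the $\eta_{k,i}$ in a single sequence, with $k$ increasing and, for fixed $k$, with $i$ decreasing. We may thus also require

$$3\sum_i\eta_{k,i}\le\rho_k,\qquad\frac{3\pi2^{i-1}}{\eta_{k,i}}\sum_{l<i}\eta_{k,l}\le\frac{\varepsilon_k^2}m.\tag{3.12}$$

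Let $\lambda_1=1$ and $\lambda_2=\dots=\lambda_i=1/2$, with zeros afterwards. Then $w_i\ge2^{-i}$. For $x$ on the arc of depth $i$, we have $h_i(x)=-\eta_{k,i}L_{k,i}x$ and, for $l<i$,
$$h_l(x)=\tfrac12h_{l+1}(x)-\eta_{k,l}L_{k,l}U_{l+1}x.$$
Indeed, the first inequality in (3.12) shows inductively that $U_{l+1}x\in X_{k,l}$. It follows that
$$\|V_\lambda x-x+2^{1-i}\eta_{k,i}L_{k,i}x\|\le3\sum_{l<i}\eta_{k,l}.$$

If this arc has index $j$, then (3.2) and (3.12) show that the flow for time $\pi2^{i-1}/\eta_{k,i}$ carries $\xi_j$ to within $\pi\delta_j+\varepsilon^2/m$ of $\xi_{j+1}$. Traversing the arcs in order gives total error $O(\varepsilon^2)$. Each depth occurs in all late loops, so Lemma 3.1 proves (b).

*Proof of (c).* Take $a=v_0$. Choose increasing positive integers $b_k$ such that
$$\|v_j-\Pi v_j\|\le\varepsilon_k^2\quad(j\ge j_{b_k}),\qquad\langle a_{b_l},a_{b_k}\rangle\le\varepsilon_l^2\quad(l<k).$$
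Fix $k$, and write $b=b_k$ and $\ell=j_b$. The base points will follow $v_0,\dots,v_\ell$ and then return to zero.

Since $a_c\rightharpoonup0$, Mazur's theorem gives a finite convex combination $\bar a=\sum_{c\ge b}\theta_ca_c$ with $\|\bar a\|\le\varepsilon^2$. Put $\bar v=\sum_c\theta_cv_{j_c}$. The vector $\bar v-v_\ell$ is a nonnegative combination of the $d_j$, with coefficients constant on each block $[j_c,j_{c+1})$. Let $G_r$ be the part of this combination with $j\equiv r\pmod3$. Then $\Pi G_r=(\bar a-a_b)/3$.

The vector $\bar v-v_\ell+a_b$ has norm at most $3\varepsilon^2$, and its image under $\Pi$ is $\bar a$. Hence the vectors $g_r=G_r-\frac13(\bar v-v_\ell+a_b)$ satisfy

$$g_0+g_1+g_2=-a_b,\qquad\Pi g_r=-\frac{a_b}3,\qquad\langle g_r,v_l\rangle\ge-\varepsilon^2\quad(l\equiv r,r+1).\tag{3.13}$$

Put $s=|g_0|+|g_1|+|g_2|$. Choose $n$ so large that $\omega_k=2\|s\|/n$ satisfies $(\ell+\|s\|+1)\omega_k\le\varepsilon^2$ and, if $k>1$, $\omega_k\le\omega_{k-1}$. Let $\phi$ be $1/16$ times a new vector. Set $m=\ell+3n+3$ and

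$$\begin{gathered}y_j=v_j\quad(j\le\ell),\qquad y_{\ell+1}=a_b+\frac sn+\phi,\\ y_{j+1}=y_j+\frac1n\Big(g_{j\bmod3}+\frac\phi3\Big)\quad(\ell+1\le j\le\ell+3n).\end{gathered}\tag{3.14}$$

The last two base points are given by (3.7). We have $y_{m-2}=s/n+2\phi$. Each of the *return points* $y_{\ell+1},\dots,y_{m-2}$ has the form

$$ta_b+t'\phi+o,\qquad0\le t\le1\le t'\le2,\quad o\ge0,\quad\|o\|\le\omega_k.\tag{3.15}$$

Thus all base points are nonnegative and have norm at most $1/4$.

Give arc $j$ the *color* $j\bmod3$, and order all arcs first by $k$ and then by $j$. We verify (3.10) for every base point $y$ of a later arc of the same color. Such a point is either a return point or of the form $tv_l$ with $0\le t\le1$ and $l\equiv j,j+1$.

- For $j<\ell$, Lemma 3.3 and (3.5) show that only the term $o$ of a return point can contribute negatively. Take $\sigma_j=\omega_k$.
- For $j=\ell$, the increment is $a_b-v_\ell$ plus a nonnegative vector. Take $\sigma_j=\varepsilon^2$.
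- For $\ell<j\le\ell+3n$, take $\sigma_j=2\varepsilon^2/n$. The points $tv_l$ are covered by (3.13). For a return point of the same loop,
$$\langle g_r+\phi/3,y\rangle\ge\tfrac13(\|\phi\|^2-\|a_b\|^2)-\|s\|\omega_k\ge-\varepsilon^2.$$
For a return point of a later loop $k'$, this inner product is at least $-\frac13\langle a_b,a_{b_{k'}}\rangle-\|s\|\omega_k\ge-2\varepsilon^2$.
- For $j=m-2$, later arcs of the same color belong to later loops and are orthogonal to $\phi$. Take $\sigma_j=\omega_k$.
- For $j=m-1$, the increment is nonnegative. Take $\sigma_j=0$.

These numbers sum to at most $9\varepsilon^2$, as (3.7) requires. We now multiply the last arc of each loop by $\varkappa=e^{-2\pi\delta_{m-2}}$. This moves its endpoints by $O(\varepsilon^2)$.

Let $E_0$ be the closed span of the vectors $\xi_{m-1}=e_{m-1}$ of all loops, and let $E_1$ be its orthogonal complement in $E$. Put $H=E_0\oplus E_1\oplus E_1\oplus E_1$, which is isometric to $\ell^2$, and identify $E$ with the first two summands. Define
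$$Z(x_0;x_1,x_2,x_3)=(x_0;x_3,x_1,x_2),\qquad Q(x_0;x_1,x_2,x_3)=\Big(x_0;\sqrt{x_1^2+x_2^2+x_3^2},0,0\Big),$$
where the square root is pointwise. Then $Z$ is a linear isometry of order three, $Q$ is nonexpansive, and $QZ^rx=x$ for every nonnegative $x\in E$ and every $r$.

We apply Lemma 3.2 to the sets $Z^j(\text{arc }j)$ and the operators $Z^jL_jZ^{-j}$, in the order fixed above. Let $z$ lie on arc $j$, and let $\tilde z$ lie on a later arc with index $l$. We must bound $\langle L_jz,z-Z^{l-j}\tilde z\rangle$ away from zero.

If the colors agree, the arcs are separated, because $m$ is a multiple of three. Then (3.11) applies.

If the colors differ, only the $E_0$-component $v$ of $\tilde z$ contributes, and the expression equals $\delta_j\langle z,z-v\rangle+\langle J_jz,v\rangle$. This is $\delta_j\|z\|^2$, unless $j=m-2$ and $l=m-1$ in the same loop. In that case $\langle J_jz,v\rangle\ge0$ and
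$$\langle z,z-v\rangle\ge\|z\|(\|z\|-\varkappa)\ge e^{-\pi\delta_j}\big(e^{-\pi\delta_j}-e^{-2\pi\delta_j}\big)>0.$$

Thus (3.4) holds. Let $S$ be the resulting mapping, with every $\eta$ in loop $k$ at most $\varepsilon_k^2/m$, and put
$$T_1=QS,\qquad T_2=T_3=Z.$$
The choices $(\lambda_2,\lambda_3)=(0,0),(1,0),(1,1)$ give $V_\lambda=QSZ^r$ for $r=0,1,2$, respectively. On arc $j$, use $r\equiv j$. Then $V_\lambda z=QZ^j(z-\eta L_jz)$ on that arc.

For $\theta\le\pi-\eta$, the point $z_j(\theta)-\eta L_jz_j(\theta)$ is within $\eta^2$ of $z_j(\theta+\eta)$, which is fixed by $QZ^j$. Hence
$$\|V_\lambda z_j(\theta)-z_j(\theta)+\eta L_jz_j(\theta)\|\le2\eta^2.$$
By (3.2), the flow for time $(\pi-\eta)/\eta$ carries the start of the arc to within $9\eta$ of its end.

Just before the last arc, insert the pair $((1,\frac12,\frac12),1)$. It has $w_1=1$, $w_2=1/4$, and $w_3=1/8$, which gives condition (b) of Lemma 3.1. The start $\varkappa e_{m-1}$ of the last arc is fixed by $Z$ and $Q$, and $S$ moves it by at most $2\eta$. By (3.2), the inserted flow also moves it by at most $2\eta$.

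The errors around the loop sum to $O(\varepsilon^2)$. Together with (3.8) and Lemma 3.1, this proves (c). $\square$

**Corollary 3.5.** *Let $N<\infty$ and $R=I$. Condition (W) guarantees strong convergence of (1.3) to $q$ in every Hilbert space, under (A1) and (A2), if and only if $N\le2$. The same holds if the weights are required to lie in $(0,1]$ and satisfy (1.2).*

*Proof.* For $N=1$, both (P1) and (P3) hold. The case $N=2$ is Theorem 2.2(b)(ii), and the case $N=3$ is Theorem 3.4(c). For $N>3$, extend that example by $T_i=I$ and $\lambda_{n,i}=1/2$ for $i>3$. This leaves $W_n$ unchanged, and $w_{n,i}\ge2^{2-i}w_{n,3}$, so (W) still holds. $\square$
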